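\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\sT{{\sf T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ngt}{neg}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dmin}{\underline{d}}

\begin{document}

\title[Feasibility of SAA solutions under constraints of low rank]{Feasibility of Sample Average Approximation Solutions under Many Constraints of Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}


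\begin{abstract}
Without relatively complete recourse, a sample average approximation (SAA) solution may be infeasible for scenarios outside the sample. For domains described by $m$ chain constraints, Liu bounded the probability of a low degree of feasibility by a binomial tail with $m$ terms. In two-stage problems $m$ can be exponentially large. We show that $r$ terms suffice, where $r\le m$ is the rank of the constraint functions, at the price of an explicit factor $K(m,r)$ with $K(m,m)=1$. For linear constraints, $r$ is at most the number of variables. The bound holds for every sample size and every feasible point of the SAA problem, with no convexity or regularity assumption. The number of terms is optimal, and for $m\ge 3r/2$ the factor is optimal up to a multiple of $r$. It follows that the required sample size is governed by $\lfloor r/2\rfloor\ln(m/r)$ in place of $m$, and we prove that this expression has the correct leading constant. We also find the best factor for vertex solutions and treat multistage problems.
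\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\cX\subseteq\bbR^n$, let $\xi$ be a random vector, and let $f_\xi:\bbR^n\to\bbR\cup\{+\infty\}$. This paper concerns the stochastic program
\begin{equation}\label{sp}
\inf_{x\in\cX}F(x):=\bbE[f_\xi(x)].
\end{equation}
In a two-stage problem, $f_\xi(x)$ is the cost of the best recourse action, and it is infinite when there is none. We write $\dom f_\xi=\{x:f_\xi(x)<+\infty\}$. Relatively complete recourse is not assumed. We only need the following condition, which holds whenever $F$ is finite somewhere on $\cX$.

\begin{assumption}\label{as}
There is a point $x_0\in\cX$ that lies in $\dom f_\xi$ almost surely.
\end{assumption}

Given independent copies $\xi^{[N]}=(\xi^1,\dots,\xi^N)$ of $\xi$, the sample average approximation (SAA) method minimizes $\hat F_N:=N^{-1}\sum_{i=1}^N f_{\xi^i}$ over $\cX$. As in \cite{Liu}, an SAA solution $x^*(\xi^{[N]})$ may be any point of $\cX\cap\dom\hat F_N$.

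\begin{definition}
The degree of feasibility of $x\in\cX$ is $d(x):=\bbP\{x\in\dom f_\xi\}$. The least degree of feasibility allowed by a sample is
\[ \dmin(\xi^{[N]}):=\inf\{d(x):x\in\cX\cap\dom\hat F_N\}. \]
\end{definition}

For $\alpha\in(0,1)$, put
\[ B_r(N,\alpha):=\sum_{k=0}^{r-1}\binom Nk\alpha^k(1-\alpha)^{N-k}. \]
Liu \cite[Theorem 2.7]{Liu} proved that if the domains are given by $m$ constraints $c_k(x)\le\ell_k(\xi)$, or more generally by $m$ suitably regular chains of sets, then
\begin{equation}\label{liu}
\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}\le B_m(N,\alpha).
\end{equation}
This estimate is useful only once $N$ exceeds about $m/\alpha$. In a two-stage linear program, $m$ counts the extreme rays of a dual cone and can be exponential in the size of the program. Both \cite{CL} and \cite{LL} point out this limitation.

Several results reduce the dependence on $m$. For convex problems satisfying Lipschitz and moment conditions, \cite[Theorem 3.7]{Liu} replaces $m$ by the number of constraints active at the true solutions. That result concerns optimal SAA solutions, holds for $\alpha$ below a problem-dependent threshold, and adds a term $Ce^{-N\beta}$ with problem-dependent constants. Chen and Luedtke \cite[Theorem 4]{CL} obtain a bound $C\binom Nn(1-\alpha)^{N-n}$ for basic optimal solutions of two-stage linear programs, where $C$ depends on the sizes of both stages. Lam and Li \cite[Corollary 3.4]{LL} obtain $2(12/\alpha)^{v}e^{-N\alpha/4}$ for all feasible points, where $v$ is a Vapnik--Chervonenkis dimension. These two papers do not need chains, but their sample sizes grow like $\alpha^{-1}\ln(1/\alpha)$. The localized estimates of Gin\'e and Koltchinskii and of Hanneke (see \cite{H} and \cite[Theorem D]{KZ}) can replace $\ln(1/\alpha)$ by the logarithm of a capacity, but lose constant factors in the exponent. In the scenario approach, binomial tails are known for convex programs with a deterministic objective \cite{CG} and for more general decisions determined by a few observations \cite{Cal}. Those results do not cover SAA solutions, which depend on the whole sample through the objective.

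We prove that \eqref{liu} is the last member of a family of inequalities. If the vectors $(c_1(x),\dots,c_m(x))$, $x\in\cX$, lie in an affine space of dimension $r\le m$, then
\begin{equation}\label{new}
\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}\le K(m,r)\,B_r(N,\alpha),
\end{equation}
where $K(m,m)=1$ and $K(m,r)\le 2e(r+1)\binom m{\lfloor r/2\rfloor}$. The tail $B_r$ cannot be replaced by one of smaller order, and for $m\ge3r/2$ the constant is within a factor $2e(r+1)$ of the best possible. For $r\ge2$, the worst-case sample size for confidence $1-\delta$ turns out to be
\[ (1+o(1))\,\frac{\lfloor r/2\rfloor\ln(m/r)+\ln(1/\delta)}{-\ln(1-\alpha)}\qquad\text{as }m/r\to\infty. \]

The proof has two steps. The first bounds the number of vertices of a sampled polyhedron that have a low degree of feasibility. It combines the moment argument of Campi and Garatti \cite{CG} with McMullen's proof of the upper bound theorem \cite{McM}, carried out for measures in place of numbers. Earlier connections between that theorem, levels of arrangements and random sampling appear in \cite{Cla,Mul,WW}. The degree of feasibility need not be smallest at a vertex, so a second step is needed to pass from arbitrary points to vertices. It uses a ghost sample, a device that goes back to \cite{VC}; here the ghost constraints are imposed in reverse.

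Section \ref{sec:rank} states the main theorem and the matching lower bounds, whose proofs are in Appendix \ref{sec:app}. Section \ref{sec:convex} discusses vertex solutions and optimal solutions of convex problems. Section \ref{sec:multi} treats multistage problems.

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$, and $\Bin(m,p)$ denotes a binomial random variable. If an event involving $\dmin$ or $x^*$ is not measurable, our upper bounds hold for its outer probability.

\section{Chain-constrained domain of low rank}\label{sec:rank}

We add one parameter to the notion of chain-constrained domain introduced in \cite{Liu}.

\begin{definition}\label{def:rank}
Let $1\le r\le m$. The family $\{f_\xi\}$ has chain-constrained domain of order $m$ and rank at most $r$ if
\begin{equation}\label{form}
\cX\cap\dom f_\xi=\{x\in\cX:c_k(x)\le\ell_k(\xi),\ k\in[m]\},
\end{equation}
where the $\ell_k$ are random variables with values in $\bbR\cup\{+\infty\}$, and $c=(c_1,\dots,c_m)$ maps $\cX$ into an $r$-dimensional affine subspace of $\bbR^m$.
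\end{definition}

No other condition is placed on $\cX$, on $c$, or on the joint law of the $\ell_k$. One may always take $r=m$. One may take $r=\min\{m,n\}$ for linear constraints, $r=\min\{m,n+1\}$ for the constraints $\|x-z_k\|^2\le\ell_k(\xi)$, and $r=\min\{m,n(n+3)/2\}$ for arbitrary quadratic constraints.

\begin{remark}
The form \eqref{form} also covers domains $\cap_kU_k^\xi$ given by chains of sets that are ordered by random variables $\tau_k$, meaning that $\tau_k(\xi)\le\tau_k(\xi')$ implies $U_k^\xi\subseteq U_k^{\xi'}$. This is the class for which the regularity assumptions of \cite{Liu} are verified there. After appending independent uniform variables to $\xi$ to break ties, the distributional transform of $\tau_k$ is a uniform variable $\ell_k$ on $[0,1]$ such that $\ell_k(\xi)<\ell_k(\xi')$ implies $U_k^\xi\subseteq U_k^{\xi'}$. Let $c_k(x):=\inf(\{\ell_k(\xi):x\in U_k^\xi\}\cup\{1\})$. Then
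\[ c_k(x)<\ell_k(\xi)\implies x\in U_k^\xi\implies c_k(x)\le\ell_k(\xi). \]
Passing to the sublevel sets of the $c_k$ therefore enlarges the domains and leaves $d$ unchanged.
\end{remark}

\begin{example}\label{ex:two}
Consider the two-stage model of \cite[Example 2.4]{Liu},
\[ f_\xi(x)=\inf\{g_\xi(y):W_\xi y+T_\xi x=b_\xi,\ y\ge0\}, \]
with $g_\xi$ finite. Suppose that the pair $(W_\xi,T_\xi)$ takes $q$ values and that each $W_\xi$ is a $p\times s$ matrix of full row rank. For each value $(W,T)$, the cone $\{z:z^\sT W\ge0\}$ is pointed and has at most $\binom s{p-1}$ extreme rays. To each extreme ray $z$ associate the function $z^\sT Tx$, with right-hand side $z^\sT b_\xi$ if $(W_\xi,T_\xi)=(W,T)$ and $+\infty$ otherwise. By Farkas' lemma these constraints describe $\dom f_\xi$. The order is at most $q\binom s{p-1}$, while the rank is at most $n$.
\end{example}

\subsection{Rate of convergence}

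Let $\eta_0:=1$ and define
\begin{equation}\label{K}
\begin{split}
\eta_j&:=\min\left\{\binom{m-r+j-1}{j},\binom{m-j}{r-j}\right\},\qquad j\in[r],\\
K(m,r)&:=\inf_{\lambda>1}\ \frac{\lambda}{\lambda-1}\sum_{j=0}^r\eta_j\lambda^j .
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds and that $\{f_\xi\}$ has chain-constrained domain of order $m$ and rank at most $r$. Then for all $N\ge1$ and $\alpha\in(0,1)$,
\[ \bbP^N\{d(x^*(\xi^{[N]}))<1-\alpha\}\le\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}\le K(m,r)\,B_r(N,\alpha). \]
\end{theorem}

If $r=m$, then $\eta_j=0$ for $j\ge1$. Hence $K(m,m)=1$, and we recover \eqref{liu}. If $r<m$ and $\alpha$ is fixed, the ratio of the new bound to \eqref{liu} is $O(N^{r-m})$.

To estimate the constant, put $h:=\lfloor r/2\rfloor$ and $i_j:=\min\{j,r-j\}$. Then $\eta_j\le\binom{m-r+i_j}{i_j}$, and $\sum_{i=0}^h\binom{m-r+i}{i}=\binom{m-r+h+1}{h}\le\binom mh$. The choice $\lambda=1+1/r$ gives
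\begin{equation}\label{Kbound}
K(m,r)\le e(r+1)\sum_{j=0}^r\binom{m-r+i_j}{i_j}\le 2e(r+1)\binom mh .
\end{equation}
For $m>r\ge2$, the largest number of vertices of an $r$-dimensional polytope with $m$ facets is \cite{McM}
\[ \Phi(m,r):=\sum_{j=0}^r\binom{m-r+i_j-1}{i_j}. \]
The $j$th term of the sum in \eqref{Kbound} is $1+i_j/(m-r)$ times the $j$th term of $\Phi(m,r)$. Thus $K(m,r)\le2e(r+1)\Phi(m,r)$ whenever $m\ge3r/2$. The next theorem shows that no constant below $\Phi(m,r)$ is possible.

\begin{theorem}\label{thm:lower}
Let $m>r\ge2$ and $h=\lfloor r/2\rfloor$. Consider problems that satisfy Assumption \ref{as} and \eqref{form} with $\cX=\bbR^r$ and $m$ linear constraints.
\begin{enumerate}
\item[(a)] There is such a problem for which, for every $\alpha\in(0,1/m)$,
\[ \liminf_{N\to\infty}\frac{\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}}{B_r(N,\alpha)}\ge\Phi(m,r). \]
Its domains are polytopes, and the inequality remains true if $\dmin$ is replaced by the minimum of $d$ over the vertices of $\dom\hat F_N$.
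\item[(b)] For all $N\ge1$ and $\alpha\in(0,1)$, the supremum of $\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}$ over such problems is at least $\frac12\min\{1,(m/h)^h(1-\alpha)^N\}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:D}
Liu deduces \eqref{liu} from the same bound for $D(\xi^{[N]}):=\bbP\{\xi:\dom\hat F_N\subseteq\dom f_\xi\}$, which is at most $\dmin(\xi^{[N]})$. For the problem in part (a), we will see that $\bbP^N\{D<1-\alpha\}=B_m(N,\alpha)$, even when $r=2$. So Theorem \ref{thm:main} cannot be reached through $D$.
\end{remark}

\subsection{Sample size}

Let $N^*(m,r,\alpha,\delta)$ be the least $N\ge1$ such that $\bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}\le\delta$ for every problem covered by Theorem \ref{thm:main}.

\begin{corollary}\label{cor:size}
Let $m>r\ge2$, $h=\lfloor r/2\rfloor$, $0<\alpha\le1/2$ and $0<\delta<1/2$. Then
\begin{equation}\label{size}
\frac{h\ln(m/h)+\ln(1/(2\delta))}{-\ln(1-\alpha)}\le N^*\le\left\lceil\frac e{e-1}\cdot\frac{r-1+\ln(K(m,r)/\delta)}{\alpha}\right\rceil .
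\end{equation}
Moreover, as $m/r\to\infty$, uniformly in $r$, $\alpha$ and $\delta$,
\[ N^*=(1+o(1))\,\frac{h\ln(m/r)+\ln(1/\delta)}{-\ln(1-\alpha)} . \]
\end{corollary}

\begin{proof}
The lower bound in \eqref{size} follows from Theorem \ref{thm:lower}(b). For $\theta\in(0,1)$, Markov's inequality applied to $\theta^{\Bin(N,\alpha)}$ gives
\[ B_r(N,\alpha)\le\theta^{1-r}(1-\alpha+\alpha\theta)^N. \]
With $\theta=1/e$, this and Theorem \ref{thm:main} give the upper bound in \eqref{size}. Next, since $\alpha\le1/2$,
\[ 1-\alpha+\alpha\theta\le(1-\alpha)e^{2\alpha\theta}\le(1-\alpha)^{1-2\theta}. \]
So for every $\theta<1/2$,
\[ N^*\le\left\lceil\frac{\ln(K(m,r)/\delta)+r\ln(1/\theta)}{-(1-2\theta)\ln(1-\alpha)}\right\rceil . \]
We have $r\le3h$, and \eqref{Kbound} gives $\ln K(m,r)\le h\ln(m/r)+O(r)$. With $\theta=1/\ln(m/r)$, the last display therefore matches the lower bound up to a factor $1+o(1)$.
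\end{proof}

\begin{remark}
For $r=10$, $m=10^6$ and $\alpha=\delta=0.01$, inequalities \eqref{Kbound} and \eqref{size} give $6400<N^*<13000$, whereas \eqref{liu} calls for about $10^8$ samples. In Example \ref{ex:two}, a sample of size
\[ O\big(\alpha^{-1}\left[\,n\ln q+np\ln(es/p)+\ln(1/\delta)\,\right]\big) \]
suffices for every objective and every $\cX$, including mixed-integer sets.
\end{remark}

\section{The convex case}\label{sec:convex}

We now ask what is gained when more is known about the SAA solution.

\subsection{Solutions at vertices}

If the domains are polytopes and each $f_\xi$ is affine on its domain, then the SAA problem has an optimal solution at a vertex. For vertices we can determine the constant exactly. Deterministic linear constraints may be included among the rows of $A$ below.

\begin{theorem}\label{thm:vertex}
Let $n\ge2$, $\cX=\bbR^n$ and $\dom f_\xi=\{x:Ax\le\ell(\xi)\}$, where $\ell(\xi)\in\bbR^m$ and $Ax\le0$ only for $x=0$. Under Assumption \ref{as}, for $N\ge n$ and $\alpha\in(0,1)$, the expected number of vertices $v$ of $\dom\hat F_N$ with $d(v)<1-\alpha$ is at most
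\[ \Phi(m,n)\,B_n(N,\alpha). \]
The same expression therefore bounds the probability that such a vertex exists. In neither statement can $\Phi(m,n)$ be replaced by a smaller constant.
\end{theorem}

The proof is in Section \ref{sec:appl}.

\subsection{Optimal solutions}

For a convex program with a deterministic objective, the sample size in \cite{CG} does not depend on the number of constraints. The following theorem shows that this fails for SAA, however ties between optimal solutions are broken.

\begin{theorem}\label{thm:opt}
Let $h,L,N$ be positive integers and let $0<\alpha\le1/2$, with $N\le hL/(8\alpha)$. There is a two-stage linear program with $2h$ first-stage variables and fixed matrices $W,T$ that satisfies Assumption \ref{as} and has the following properties.
\begin{enumerate}
\item[(a)] Its domains have the form \eqref{form} with at most $h4^L$ linear constraints, and also with $hL$ convex constraints.
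\item[(b)] With probability at least $1/2$, every optimal SAA solution $x^*$ has $d(x^*)<1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a vector $u$ of $L$ nonnegative integers, put $|u|=\sum_lu_l$ and $t(u)=\sum_lu_l(L+1)^{l-1}$. The set $\mathcal U:=\{u:|u|\le L\}$ has $\binom{2L}L\le4^L$ elements, and $t$ is injective on it. Let $\Gamma\subset\bbR^2$ be the convex hull of the points $(t,t^2)$ with $t\in t(\mathcal U)\cup\{-1\}$. Let $\cX=\Gamma^h$, and write $x_j=(x_{j1},x_{j2})$ for the $j$th block of $x$.

The scenario $\xi$ equals each $(j,l)\in[h]\times[L]$ with probability $p:=2\alpha/(hL)$, and equals $0$ otherwise. For $j\in[h]$ and $u\in\mathcal U$, define
\[ c_{ju}(x):=2t(u)x_{j1}-x_{j2}-t(u)^2,\qquad
\ell_{ju}(\xi):=\begin{cases}-1/2&\text{if $\xi=(j,l)$ and $u_l=0$,}\\0&\text{otherwise.}\end{cases} \]
If $x_j=(t,t^2)$, then $c_{ju}(x)=-(t-t(u))^2$. Thus $c_{ju}\le0$ on $\cX$, and the point with all blocks equal to $(-1,1)$ satisfies the constraints of every scenario. On $\cX$, the scenario $(j,l)$ imposes only the convex constraint $\max_{u:u_l=0}c_{ju}(x)\le-1/2$. This gives both descriptions in (a).

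On its domain, let $f_0(x)=\sum_{i=1}^hx_{i2}$ and $f_{(j,l)}(x)=\sum_{i=1}^hx_{i2}-2N(L+1)^{l-1}x_{j1}$. These are the values of a linear second stage with fixed $W$ and $T$: use one slack variable per constraint, and let variables $y^+,y^-\ge0$ with $y^+-y^-=x$ carry the cost.

Let $\hat u_{jl}$ be the number of occurrences of $(j,l)$ in the sample. The SAA problem separates into blocks, and block $j$ has objective $x_{j2}-2t(\hat u_j)x_{j1}$. Suppose $\hat u_j\in\mathcal U$. The unique minimizer of this objective on $\Gamma$ is then $(t(\hat u_j),t(\hat u_j)^2)$. It violates exactly the scenarios $(j,l)$ with $\hat u_{jl}=0$. None of them is in the sample, so this point is the $j$th block of every optimal solution $x^*$. Hence $x^*$ violates at least $L-|\hat u_j|$ of the scenarios $(j,1),\dots,(j,L)$. The same statement is trivial if $\hat u_j\notin\mathcal U$.

With $S:=\sum_j|\hat u_j|$, we obtain $1-d(x^*)\ge p(hL-S)$, which exceeds $\alpha$ when $S<hL/2$. Since $\bbE S=2\alpha N\le hL/4$, Markov's inequality gives (b).
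\end{proof}

Taking $L=\lfloor\log_4(m/h)\rfloor$ shows that, for $m\ge4h$, the order $\alpha^{-1}r\ln(m/r)$ in Corollary \ref{cor:size} is needed even for optimal solutions of linear programs. Taking $h=1$ shows that $m$ convex constraints in the plane may require more than $m/(8\alpha)$ samples. The rank in Theorem \ref{thm:main} therefore cannot be replaced by the number of variables, even for optimal solutions of convex problems.

\section{Feasibility in multistage problems}\label{sec:multi}

We follow the setting of \cite[Section 4]{Liu}. The data $\xi_2,\dots,\xi_T$ are independent, and the decision at stage $t$ must lie in
\[ \cX_t(x_{t-1},\xi_t):=\{x_t\ge0:A_tx_t+C_tx_{t-1}=b_{\xi_t}\}, \]
where $A_t$ and $C_t$ are deterministic. For each $t$, one draws an i.i.d.\ sample of $\xi_t$ of size $N_t$, independently across stages. In the scenario tree, every node of stage $t-1$ has these $N_t$ outcomes as its children. Fix any feasible solution of the problem on the tree. Let $\dmin_t$ be the minimum of $\bbP\{\xi_t:\cX_t(x,\xi_t)\ne\varnothing\}$ over its decisions $x$ at the nodes of stage $t-1$.

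\begin{corollary}
For $t=2,\dots,T$, suppose that $C_t\ne0$, that the cone $\{z:z^\sT A_t\ge0\}$ is generated by $m_t\ge1$ vectors, and that some $x$ satisfies $\cX_t(x,\xi_t)\ne\varnothing$ almost surely. Put $r_t:=\min\{m_t,\operatorname{rank}C_t\}$. Then for all $\alpha_t\in(0,1)$, the probability that $\dmin_t<1-\alpha_t$ for some $t$ is at most
\[ 1-\prod_{t=2}^T\big(1-K(m_t,r_t)B_{r_t}(N_t,\alpha_t)\big)_+ . \]
\end{corollary}

\begin{proof}
By Farkas' lemma, $\cX_t(x,\xi_t)\ne\varnothing$ if and only if $z^\sT C_tx\le z^\sT b_{\xi_t}$ for each generator $z$. This system has order $m_t$ and rank at most $r_t$. Every decision at stage $t-1$ satisfies it for all $N_t$ sampled outcomes. By Theorem \ref{thm:main}, $\{\dmin_t<1-\alpha_t\}$ is contained in an event that depends only on the sample of stage $t$ and has probability at most $K(m_t,r_t)B_{r_t}(N_t,\alpha_t)$. These events are independent.
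\end{proof}

\section{Conclusions}

For a chain-constrained domain, the rank of the constraints determines the order of the worst-case probability of a low degree of feasibility. The number of constraints affects only the constant, and so enters the sample size through its logarithm. We have found the leading term of the sample size and the exact constant for vertex solutions. For arbitrary SAA solutions the best constant lies between $\Phi(m,r)$ and $K(m,r)$; we do not know whether it equals $\Phi(m,r)$.

\appendix
\section{Probability on polyhedra}\label{sec:app}

Let $A$ be an $m\times r$ matrix of rank $r$ with rows $a_1^\sT,\dots,a_m^\sT$. Let $b$ be a random vector in $[0,+\infty]^m$, and let $b^1,b^2,\dots$ be independent copies of $b$. For a finite non-empty index set $S$, define
\[ Q(b):=\{y\in\bbR^r:Ay\le b\},\qquad Q_S:=\bigcap_{i\in S}Q(b^i),\qquad V(y):=\bbP\{y\notin Q(b)\}. \]
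Fix $\alpha\in(0,1)$, and let $E_N$ be the event that $V(y)>\alpha$ for some $y\in Q_{[N]}$. By Fatou's lemma $V$ is lower semicontinuous, so $\{V>\alpha\}$ is open and is a countable union of compact sets. The right-hand sides for which the polyhedron meets a given compact set form a closed set. Hence $E_N$ is measurable.

\begin{theorem}\label{thm:poly}
For all $N\ge1$, we have $\bbP(E_N)\le K(m,r)B_r(N,\alpha)$.
\end{theorem}

If $N<r$, then $B_r(N,\alpha)=1$ and there is nothing to prove. Let $\rho$ be the measure $ru^{r-1}du$ on $[0,1]$. For $N\ge r$ we will use the beta integrals
\begin{equation}\label{beta}
\binom Nr\int_0^1(1-u)^{N-r}d\rho(u)=1,\qquad\binom Nr\int_\alpha^1(1-u)^{N-r}d\rho(u)=B_r(N,\alpha).
\end{equation}

\subsection{The nondegenerate case}

In this subsection we assume that
\begin{equation}\label{nondeg}
\text{$b$ has a density and takes values in $(0,\bar b]^m$ for some finite $\bar b$.}
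\end{equation}
Then the following holds almost surely.
\begin{itemize}
\item[(G)] If the equations $a_k^\sT y=b_k^i$ for finitely many distinct pairs $(i,k)$ have a common solution, then the vectors $a_k$, listed once for each pair, are linearly independent.
\end{itemize}
Indeed, a fixed linear dependence among the vectors would force the same dependence among the numbers $b_k^i$, which have a joint density. We discard the exceptional null set, together with the event that $b_k^i=b_k^{i'}$ for some $k$ and some $i\ne i'$. Each $Q_S$ is then a simple pointed polyhedron with $0$ in its interior.

A \emph{basis} is a set $I\subseteq[m]$ such that $(a_k)_{k\in I}$ is a basis of $\bbR^r$. The \emph{owner} of row $k$ in $S$ is the index $i\in S$ that minimizes $b_k^i$. Let $v_I(S)$ be the solution of $a_k^\sT y=\min_{i\in S}b_k^i$, $k\in I$. We call $I$ \emph{feasible} for $S$ if $v_I(S)\in Q_S$. Feasible bases correspond bijectively to vertices of $Q_S$.

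Call $g\in\bbR^r$ \emph{admissible} if it lies in the interior of the cone generated by $a_1,\dots,a_m$ and, for every basis $I$, all coefficients in the expansion $g=\sum_{k\in I}\gamma_ka_k$ are nonzero. Admissible vectors exist, because the cone has non-empty interior and the second condition excludes finitely many hyperplanes. Put $\ngt_g(I):=\{k\in I:\gamma_k<0\}$, and call $|\ngt_g(I)|$ the \emph{index} of $I$. If $y\ne0$ and $Ay\le0$, then $g^\sT y<0$. Thus the sets $\{y\in Q_S:g^\sT y\ge t\}$ are compact.

The first lemma is the classical invariance of the $h$-vector; see \cite{McM} and \cite[Chapter 8]{Z}.

\begin{lemma}\label{lem:h}
The number $n_j$ of bases of index $j$ that are feasible for $S$ does not depend on the admissible vector $g$. Moreover, $n_0=1$.
\end{lemma}

\begin{proof}
The faces of codimension $s$ through a vertex $v_I(S)$ are obtained by keeping the rows of an $s$-element set $J\subseteq I$ tight. The vertex maximizes $g^\sT y$ on such a face if and only if $J\supseteq\ngt_g(I)$, and it is then the only maximizer. Every non-empty face has a maximizing vertex. So the number of faces of codimension $s$ is $\sum_{j\le s}\binom{r-j}{s-j}n_j$. These equations for $s=0,\dots,r$ determine the $n_j$, and the equation for $s=0$ gives $n_0=1$.
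\end{proof}

Next we attach to each basis a measure that does not depend on the sample size. The use of moments follows \cite{CG}.

\begin{lemma}\label{lem:rep}
For each basis $I$ there is a unique finite nonnegative measure $\nu_I$ on $[0,1]$ such that
\begin{equation}\label{rep}
\bbP\{I\text{ is feasible for }[N]\}=\binom Nr\int(1-u)^{N-r}d\nu_I(u)\qquad\text{for all }N\ge r.
\end{equation}
For every nondecreasing $\psi:[0,1]\to[0,\infty)$ and every $N\ge r$,
\begin{equation}\label{rep2}
\bbE\big[\mathbf 1\{I\text{ is feasible for }[N]\}\,\psi(V(v_I([N])))\big]\le\binom Nr\int\psi(u)(1-u)^{N-r}d\nu_I(u).
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[r]$, consider the event that $I$ is feasible for $[s]$ and every $i\in[s]$ owns a row of $I$ in $[s]$. Let $\sigma_s$ be the law of $V(v_I([s]))$ restricted to this event.

Let $S\subseteq[N]$ have $s$ elements. Almost surely, $I$ is feasible for $[N]$ with $S$ as its set of owners if and only if three conditions hold: $I$ is feasible for $S$; every member of $S$ owns a row of $I$ in $S$; and $v_I(S)\in Q(b^i)$ for all $i\in[N]\setminus S$. In that case $v_I([N])=v_I(S)$. By independence, the left side of \eqref{rep2} equals
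\begin{equation}\label{owners}
\sum_{s=1}^r\binom Ns\int\psi(t)(1-t)^{N-s}d\sigma_s(t).
\end{equation}
Let $\kappa_{r,t}$ be the unit mass at $t$. For $s<r$, let $\kappa_{s,t}$ be the measure on $[t,1]$ with density $\frac{r!}{s!(r-s-1)!}(u-t)^{r-s-1}$. Since
\[ \int_t^1(u-t)^{r-s-1}(1-u)^{N-r}du=\frac{(r-s-1)!\,(N-r)!}{(N-s)!}(1-t)^{N-s} \]
for $s<r$, we have, for all $s\in[r]$,
\[ \binom Ns(1-t)^{N-s}=\binom Nr\int(1-u)^{N-r}d\kappa_{s,t}(u). \]
Define $\nu_I:=\sum_s\int\kappa_{s,t}\,d\sigma_s(t)$. With $\psi\equiv1$, \eqref{owners} gives \eqref{rep}. For nondecreasing $\psi$ it gives \eqref{rep2}, because $\kappa_{s,t}$ is carried by $[t,1]$. Uniqueness holds because a finite measure on $[0,1]$ is determined by its moments.
\end{proof}

Let $\nu_j$ be the sum of $\nu_I$ over all bases of index $j$. McMullen's recursion \cite{McM} can be derived from Lemma \ref{lem:h} and nonnegativity alone, so it applies to these measures.

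\begin{lemma}\label{lem:ubt}
The measures $\nu_j$ do not depend on $g$, and $\nu_j\le\eta_j\rho$ for $0\le j\le r$. If $r\ge2$ and $a_1,\dots,a_m$ generate $\bbR^r$ as a cone, then $\sum_j\nu_j\le\Phi(m,r)\rho$.
\end{lemma}

\begin{proof}
Sum \eqref{rep} over the bases of index $j$. By Lemma \ref{lem:h}, the moments of $\nu_j$ do not depend on $g$, and by \eqref{beta}, those of $\nu_0$ agree with those of $\rho$. Hence $\nu_j$ does not depend on $g$, and $\nu_0=\rho$.

Fix an admissible $g$ and $k\in[m]$. For large $t$, the vector $g':=g+ta_k$ is admissible, and $\ngt_{g'}(I)=\ngt_g(I)\setminus\{k\}$ for every basis $I$ containing $k$. Computing $\nu_j$ with $g'$ shows that
\[ \sum_{I\ni k,\ |\ngt_g(I)\setminus\{k\}|=j}\nu_I\le\nu_j . \]
Now sum over $k$. A basis of index $j$ is counted $r-j$ times, and a basis of index $j+1$ is counted $j+1$ times. So $(r-j)\nu_j+(j+1)\nu_{j+1}\le m\nu_j$ for $j<r$. By induction,
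\begin{equation}\label{first}
\nu_j\le\binom{m-r+j-1}{j}\rho,\qquad j\in[r].
\end{equation}

If the rows generate $\bbR^r$ as a cone, then $-g$ is also admissible, and it turns index $j$ into index $r-j$. In that case $\nu_j=\nu_{r-j}$, which with \eqref{first} proves the last assertion.

In general, add the row $a_0:=-\sum_ka_k$, so that the $m+1$ rows generate $\bbR^r$ as a cone. Give the new row an independent right-hand side, uniform on $[L,L+1]$. Here $L>0$ is chosen larger than $a_0^\sT y$ for all $y$ such that $(a_k^\sT y)_{k\in I}\in[0,\bar b]^r$ for some basis $I\subseteq[m]$. The enlarged system satisfies \eqref{nondeg}; denote its measures by $\tilde\nu$. A basis $I\subseteq[m]$ is feasible in one system exactly when it is feasible in the other, so $\tilde\nu_I=\nu_I$ by uniqueness in \eqref{rep}. Choose $g$ admissible for both systems. What we have proved, applied to the enlarged system, gives
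\[ \nu_j\le\tilde\nu_j=\tilde\nu_{r-j}\le\binom{m-j}{r-j}\rho . \]
Together with \eqref{first}, this proves $\nu_j\le\eta_j\rho$.
\end{proof}

It remains to pass from vertices to all points. Fix an admissible $g$. Let $\mathcal V_j$ be the set of vertices of $Q_{[N+j]}$ whose basis has index $j$.

\begin{lemma}\label{lem:ghost}
For every integer $M\ge0$,
\[ \bbP(E_N)\le\sum_{j=0}^{\min\{r,M\}}\binom Mj\binom{N+j}j^{-1}\,\bbE\sum_{v\in\mathcal V_j}\big(1-(\alpha-V(v))_+\big)^{M-j}. \]
\end{lemma}

\begin{proof}
The set $\{V>\alpha\}$ is open, and $Q_{[N]}$ is the closure of its interior. On $E_N$ we can therefore let $y^*$ be the first point of $Q_{[N]}\cap\{V>\alpha\}$ in a fixed enumeration of $\mathbb Q^r$. It is a measurable function of $b^1,\dots,b^N$. Call the indices $N+1,\dots,N+M$ ghosts, and let $G$ be the set of ghosts $i$ with $y^*\notin Q(b^i)$. Consider
\[ R:=\{y\in Q_{[N]}:\text{for each $i\in G$ there is $k$ with }a_k^\sT y\ge b_k^i\}. \]
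This closed subset of $Q_{[N]}$ contains $y^*$, so $g^\sT y$ attains its maximum on $R$ at some point $v$. Put $H:=\{i\in G:v\in Q(b^i)\}$. Then $v\in Q_{[N]\cup H}$.

We claim that $v$ is a vertex of $Q_{[N]\cup H}$, that its basis $I$ has index $|H|$, and that the owners of the rows in $\ngt_g(I)$ form the set $H$.

Call a pair $(i,k)$ tight if $i\in[N]\cup H$ and $a_k^\sT v=b_k^i$. In that case $i$ is the owner of $k$ in $[N]\cup H$. Every $i\in H$ belongs to a tight pair, because $v\in R$. By (G), the rows of the tight pairs are distinct and linearly independent; let $I$ be the set of these rows. Each ghost in $G\setminus H$ has a strictly violated inequality at $v$, and hence near $v$. So $v+\epsilon w\in R$ for all small $\epsilon>0$, provided that
\begin{enumerate}
\item[(i)] $a_k^\sT w\le0$ for every tight pair $(i,k)$ with $i\in[N]$, and
\item[(ii)] every $i\in H$ has a tight pair $(i,k)$ with $a_k^\sT w\ge0$.
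\end{enumerate}
Every such $w$ must satisfy $g^\sT w\le0$. If $|I|<r$, then $g$ is not in the span of $(a_k)_{k\in I}$, by admissibility. Some $w$ orthogonal to these rows would then have $g^\sT w>0$, a contradiction. So $I$ is a basis and $v=v_I([N]\cup H)$.

Write $g=\sum_{k\in I}\gamma_ka_k$, and let $(w_k)_{k\in I}$ be the dual basis, so that $g^\sT w_k=\gamma_k\ne0$. If the owner of $k$ is in $[N]$, then $-w_k$ satisfies (i) and (ii), so $\gamma_k>0$. If the owner is in $H$, then $w_k$ satisfies them, so $\gamma_k<0$. If this ghost owned a second row of $I$, then $-w_k$ would also satisfy (i) and (ii), which is impossible. Thus each member of $H$ owns exactly one row of $I$, and these rows form $\ngt_g(I)$. The claim follows.

Consequently, on $E_N$ there are a number $j$, a set $H$ of $j$ ghosts and a basis $I$ of index $j$ such that, with $v=v_I([N]\cup H)$:
\begin{enumerate}
\item[(1)] $I$ is feasible for $[N]\cup H$, and the owners of $\ngt_g(I)$ in $[N]\cup H$ form the set $H$;
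\item[(2)] no ghost $i\notin H$ satisfies both $y^*\notin Q(b^i)$ and $v\in Q(b^i)$.
\end{enumerate}
Now fix $H$ and $I$, and condition on $(b^i)_{i\in[N]\cup H}$. This determines $E_N$, $y^*$, $v$ and (1). On $E_N$, a fresh copy of $b$ satisfies
\[ \bbP\{y^*\notin Q(b),\ v\in Q(b)\}\ge(V(y^*)-V(v))_+\ge(\alpha-V(v))_+ . \]
So the probability that $E_N$, (1) and (2) all hold is at most
\[ \bbE\Big[\mathbf 1\{(1)\text{ holds}\}\big(1-(\alpha-V(v))_+\big)^{M-j}\Big]. \]
The point $v$ and the feasibility of $I$ are invariant under permutations of the $N+j$ vectors $b^i$, $i\in[N]\cup H$. The $\binom{N+j}j$ choices of a $j$-element set of owners for $\ngt_g(I)$ are mutually exclusive and contribute equally. Hence the last expectation is at most
\[ \binom{N+j}j^{-1}\bbE\Big[\mathbf 1\{I\text{ is feasible for }[N+j]\}\big(1-(\alpha-V(v_I([N+j])))_+\big)^{M-j}\Big]. \]
Summing over $I$, over the $\binom Mj$ sets $H$, and over $j$ completes the proof.
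\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly} under \eqref{nondeg}]
Let $N\ge r$ and $\lambda>1$. Put
\[ q:=N-r+1,\qquad q^{(j)}:=q(q+1)\cdots(q+j-1),\qquad\mu:=\frac{\lambda q}{1-\alpha}, \]
with $q^{(0)}=1$. Average Lemma \ref{lem:ghost} over a Poisson variable $M$ with mean $\mu$. Since $\bbE\big[\binom Mj(1-t)^{M-j}\big]=\mu^je^{-\mu t}/j!$, we obtain
\[ \bbP(E_N)\le\sum_{j=0}^r\frac{\mu^jN!}{(N+j)!}\,\bbE\sum_{v\in\mathcal V_j}e^{-\mu(\alpha-V(v))_+}. \]
The function $\psi(u)=e^{-\mu(\alpha-u)_+}$ is nondecreasing, and $\frac{N!}{(N+j)!}\binom{N+j}r=\binom Nr/q^{(j)}$. Lemma \ref{lem:rep} with sample size $N+j$ and Lemma \ref{lem:ubt} give
\begin{equation}\label{sumT}
\bbP(E_N)\le\sum_{j=0}^r\eta_jT_j,\qquad T_j:=\frac{\mu^j}{q^{(j)}}\binom Nr\int_0^1e^{-\mu(\alpha-u)_+}(1-u)^{q+j-1}d\rho(u).
\end{equation}

For $u\ge\alpha$ we have $\mu^j(1-u)^j\le\lambda^jq^{(j)}$. By \eqref{beta}, this range contributes at most $\lambda^jB_r(N,\alpha)$ to $T_j$.

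For $u<\alpha$, bound $u^{r-1}$ by $\alpha^{r-1}$, substitute $u=\alpha-(1-\alpha)s$, and use $r\binom Nr=q\binom N{r-1}$. This range contributes at most
\[ \binom N{r-1}\alpha^{r-1}(1-\alpha)^{q}J_j\le B_r(N,\alpha)J_j, \]
where
\[ J_j:=\frac{q(\lambda q)^j}{q^{(j)}}\int_0^\infty e^{-\lambda qs}(1+s)^{q+j-1}ds . \]
Since $(1+s)^{q-1}\le e^{qs}$, we have $J_0\le1/(\lambda-1)$. For $j\ge1$, integration by parts gives
\[ J_j=J_{j-1}+\lambda^{j-1}\frac{q^j}{q^{(j)}}\le J_{j-1}+\lambda^{j-1}. \]
Hence $J_j\le\lambda^j/(\lambda-1)$.

Adding the two contributions gives $T_j\le\frac\lambda{\lambda-1}\lambda^jB_r(N,\alpha)$. Insert this in \eqref{sumT} and take the infimum over $\lambda$.
\end{proof}

\subsection{The general case}

We remove \eqref{nondeg} by perturbing the right-hand sides.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $U$ be uniform on $(0,1)^m$ and independent of $b$. For $\epsilon>0$, replace $b_k$ by $\min\{b_k,1/\epsilon\}+\epsilon U_k$. Treat each $b^i$ in the same way, with its own independent copy of $U$. The perturbed vector satisfies \eqref{nondeg}. We mark the perturbed objects by a superscript $\epsilon$, and let $\epsilon\to0$ along a sequence.

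If $y^\epsilon\to y$ and $a_k^\sT y>b_k$, then eventually $a_k^\sT y^\epsilon>b_k+\epsilon$. By Fatou's lemma,
\begin{equation}\label{lsc}
y^\epsilon\to y\quad\implies\quad\liminf V^\epsilon(y^\epsilon)\ge V(y).
\end{equation}
Suppose $y\in Q_{[N]}$ and $V(y)>\alpha$. For small $\epsilon$ we have $y\in Q^\epsilon_{[N]}$, and $V^\epsilon(y)>\alpha$ by \eqref{lsc}. Thus $E_N\subseteq\liminf E_N^\epsilon$, and
\[ \bbP(E_N)\le\liminf\bbP(E_N^\epsilon)\le K(m,r)B_r(N,\alpha). \qedhere \]
\end{proof}

\subsection{Applications}\label{sec:appl}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose an $m\times r$ matrix $A$ of rank $r$ with $c(\cX)\subseteq c(x_0)+A\bbR^r$, and define $y(x)$ by $c(x)=c(x_0)+Ay(x)$. Let $b:=\ell(\xi)-c(x_0)$, which is almost surely nonnegative by Assumption \ref{as}. For $x\in\cX$, we have $x\in\dom f_\xi$ if and only if $y(x)\in Q(b)$. So $d(x)=1-V(y(x))$, and $\{\dmin(\xi^{[N]})<1-\alpha\}\subseteq E_N$. Now apply Theorem \ref{thm:poly}.
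\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertex}]
Translate $x_0$ to the origin and take $r=n$ and $b=\ell(\xi)$. Since $Ax\le0$ only for $x=0$, the rows of $A$ generate $\bbR^n$ as a cone. Under \eqref{nondeg}, sum \eqref{rep2} over all bases with $\psi=\mathbf 1_{(\alpha,1]}$. The last assertion of Lemma \ref{lem:ubt} and \eqref{beta} then give the bound.

In general, use the perturbation above. For a fixed sample and small $\epsilon$, the polytope $Q^\epsilon_{[N]}$ is obtained from $Q_{[N]}$ by increasing each right-hand side by at most $\epsilon$. For each vertex $v$ of $Q_{[N]}$, choose a linear function whose only maximizer on $Q_{[N]}$ is $v$. Let $v^\epsilon$ be a vertex of $Q^\epsilon_{[N]}$ that maximizes this function. By compactness, $v^\epsilon\to v$. By \eqref{lsc}, the number of vertices with $V>\alpha$ is therefore at most the lower limit of the corresponding perturbed numbers. Fatou's lemma gives the bound.

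The constant is optimal by Theorem \ref{thm:lower}(a).
\end{proof}

\subsection{Tightness}

For $m>r\ge2$, let $\Pi=\{x\in\bbR^r:a_k^\sT x\le1,\ k\in[m]\}$ be the polar of a cyclic polytope that has $m$ vertices and contains the origin in its interior. We use two standard facts \cite[Chapters 0 and 8]{Z}. First, $\Pi$ is simple and has $m$ facets and $\Phi(m,r)$ vertices. Second, for each $H\subseteq[m]$ with $|H|=h=\lfloor r/2\rfloor$, there is a point $x_H\in\Pi$ at which exactly the rows in $H$ are tight.

In both constructions below, $f_\xi$ equals $0$ on $\{x:a_k^\sT x\le\ell_k(\xi),\ k\in[m]\}$ and $+\infty$ elsewhere, and Assumption \ref{as} holds with $x_0=0$. The distribution in part (a) is adapted from the tightness example in \cite[Appendix A]{Liu}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $\mathcal I$ be the set of bases of the vertices of $\Pi$. Since $\Pi$ is simple, there is $\epsilon>0$ such that all these bases remain feasible for every right-hand side in $[1,1+\epsilon]^m$. Let $\xi$ be uniform on $[0,1)$. Put $w_k(\xi):=\xi-\frac{k-1}m$ if $\frac{k-1}m\le\xi<\frac km$, and $w_k(\xi):=\frac1m$ otherwise. Let $\ell_k:=1+\epsilon w_k$ and $W_k:=\min_{i\in[N]}w_k(\xi^i)$.

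For $I\in\mathcal I$, the vertex $v_I$ of $\dom\hat F_N$ with basis $I$ violates row $k\in I$ whenever $w_k(\xi)<W_k$. These events are disjoint and have probabilities $W_k$. So $1-d(v_I)\ge\sum_{k\in I}W_k$.

For $t\in[0,1/m]^m$, we have $\bbP^N\{W_k\ge t_k\text{ for all }k\}=(1-\sum_kt_k)^N$. Thus, for $N\ge m$, the vector $(W_k)$ has the law of $(\min\{\Delta_k,1/m\})$, where $\Delta_1,\dots,\Delta_m$ are the first $m$ spacings of $N$ uniform points in $[0,1]$. Write $\Delta_I=\sum_{k\in I}\Delta_k$. Since $\alpha<1/m$, the event $\sum_{k\in I}W_k>\alpha$ corresponds to $\Delta_I>\alpha$, which has probability $B_{|I|}(N,\alpha)$.

Let $I\ne I'$ belong to $\mathcal I$. The spacings have a Dirichlet law, so $Y:=\Delta_{I\setminus I'}/\Delta_I$ is positive, is independent of $\Delta_I$, and has a law that does not depend on $N$. Fix $\theta\in(0,1)$. If $\Delta_I>\alpha$, $\Delta_{I'}>\alpha$ and $Y>\theta$, then $\Delta_{I\cup I'}>(1+\theta)\alpha$. Hence
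\[ \bbP\{\Delta_I>\alpha,\ \Delta_{I'}>\alpha\}\le\bbP\{Y\le\theta\}B_r(N,\alpha)+B_{|I\cup I'|}(N,(1+\theta)\alpha). \]
The last term is exponentially smaller than $B_r(N,\alpha)$ as $N\to\infty$. Since $\theta$ is arbitrary, the left side is $o(B_r(N,\alpha))$. By Bonferroni's inequality, the probability that $d(v_I)<1-\alpha$ for some $I\in\mathcal I$ is at least $(\Phi(m,r)-o(1))B_r(N,\alpha)$.

In this example every row is tight somewhere on $\dom\hat F_N$, so $1-D(\xi^{[N]})=\sum_{k=1}^mW_k$. This also proves the identity in Remark \ref{rem:D}, for $N\ge m$ and $\alpha<1/m$.

(b) Choose $\theta\in(0,1)$ such that $a_k^\sT x_H\le\theta$ for all $H$ and all $k\notin H$. Let $\alpha'\in(\alpha,1)$. Let the $\ell_k$ be independent, equal to $1$ with probability $(1-\alpha')^{1/h}$ and to $\theta$ otherwise. Then $d(x_H)=1-\alpha'<1-\alpha$ for every $H$.

The number of rows $k$ with $\ell_k(\xi^i)=1$ for all $i\in[N]$ is $\Bin(m,p)$, where $p=(1-\alpha')^{N/h}$. If there are at least $h$ such rows, then some $x_H$ lies in $\dom\hat F_N$. An integer mean of a binomial law is also a median \cite{KB}, so $\bbP\{\Bin(m,p)\ge h\}\ge1/2$ when $p\ge h/m$. When $p<h/m$, one obtains $\Bin(m,p)$ from $\Bin(m,h/m)$ by keeping each success independently with probability $mp/h$. The first $h$ successes, if they exist, are all kept with probability $(mp/h)^h$. In both cases,
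\[ \bbP^N\{\dmin(\xi^{[N]})<1-\alpha\}\ge\tfrac12\min\{1,(m/h)^h(1-\alpha')^N\}. \]
Let $\alpha'$ decrease to $\alpha$.
\end{proof}

\end{document}
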